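# Convex Losses Polarize Softmax Outputs Polynomially in Fixed Dimension and Exponentially in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the value–softmax model $\ell(V\sigma(a))$ pushes attention towards a one-hot vector. We determine how far it can go for an arbitrary convex loss with a minimizer of norm $R$. In any fixed value dimension, attention mass of order $R^{-2}$ always remains off the top token, whatever the conditioning, and the square loss attains this order. The same bound shows that the known $1/\log^2 t$ rate for logistic loss cannot be improved on any separable dataset. In unrestricted dimension the answer changes. With at least four tokens, we construct a strongly convex loss that leaves only $e^{-R^2/10}$, and we show that the exponent has the optimal order in $R$.

## 1 Introduction

Attention heads often put nearly all their weight on one token. Varre, Rofin and Flammarion (2026) trace this tendency to the joint training of values and logits. For a logistic loss with one target direction, they show that the scores become one-hot, with non-maximal scores of size $O(1/\log^2 t)$. For the square loss they find only partial polarization. They propose that slower convergence yields sparser attention, and support this with experiments on ill-conditioned regression.

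Their proofs require the gradient of the loss to keep a fixed direction, which leaves a question open: *if the gradient may turn, how much sparser can a convex loss make the attention?*

We give the following answers.

- **Fixed dimension.** For every convex loss, the mass off the top token is at least of order $1/(1+\|\beta\|^2)$, where $\beta$ is the current output. The constant depends polynomially on the dimension and not on the loss.
- **Least squares.** Here the bound is independent of both the dimension and the condition number.
- **High dimension.** For general convex losses no dimension-free polynomial bound holds. The extremal mass is $e^{-\Theta(R^2)}$.

### 1.1 Related Work

**Sparsification of attention.** The closest work is Varre et al. (2026). It gives no quantitative lower bound on non-maximal scores, and treats a turning gradient only experimentally. Vasudeva et al. (2024) prove sparsification rates when the prediction head is frozen. Our identity (3) is akin to the relations between logits and squared weights of Tian et al. (2024).

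**Descent curves of convex functions.** Bounded Euclidean descent curves have finite length, with bounds that are at least exponential in the dimension (Manselli and Pucci, 1991). Separable losses admit better, coordinatewise bounds (Gupta et al., 2021). We adapt the length argument of Daniilidis et al. (2018), but pay only for the logarithm of the length. To turn a curve into a loss, we adapt the method of Durand-Cartagena and Lemenant (2018).

**Non-commuting parameterizations.** When the gradient fields of a parameterization commute, gradient flow is a mirror flow (Li et al., 2022). Our example exploits the failure of commutation. Generating Lie brackets by fast oscillations is classical (Sussmann and Liu, 1991). Rotating through ever new orthogonal directions is the device of Baillon (1978) and Hundal (2004). The new task is to generate an unlimited amount of bracket motion while descending a single convex function.

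## 2 Problem Setup

**Notations.** Tokens are indexed by $0,\dots,p-1$, with $p\ge2$. Unless specified otherwise, norms are Euclidean or Frobenius. Powers and exponentials of vectors are entrywise, and $\odot$ is the entrywise product.

**The model.** Let $V\in\mathbb R^{d\times p}$ have columns $v_i$, and let $a\in\mathbb R^p$. The scores are $s=\sigma(a)$, where $\sigma$ is the softmax, and the output is $\beta=Vs$. Varre et al. take $d=p$ in their main results. We measure polarization by
$$Q=1-\max_i s_i,$$
which is a lower bound on the Shannon entropy of $s$.

**Gradient flow.** All losses $\ell:\mathbb R^d\to\mathbb R$ are convex with locally Lipschitz gradient. With $r=-\nabla\ell(\beta)$ and $J=\operatorname{diag}(s)-ss^\top$, the flow is
$$\dot V=rs^\top,\qquad \dot a=JV^\top r. \tag{1}$$
It conserves $\sum_i a_i$, which we normalize to zero. The output obeys
$$\dot\beta=Mr,\qquad M=\|s\|^2I+VJ^2V^\top\succeq I/p. \tag{2}$$

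Given a reference point $z$, let $X=V-z\mathbf 1^\top$, with columns $x_i$. Put $g=\langle z-\beta,r\rangle$ and $c_i=a_i-\frac12\|x_i\|^2$. Then (1) gives
$$\frac{d}{dt}\tfrac12\|X\|^2=-g,\qquad \dot c_i=s_ig. \tag{3}$$
Convexity gives $g\ge\ell(\beta)-\ell(z)$. Since the loss decreases, it follows that
$$\langle\beta(t')-\beta(t),r(t)\rangle\ge0\qquad(t\le t'). \tag{4}$$

## 3 Limits of the polarizing effect

### 3.1 Lower bounds for every convex loss

**Theorem 3.1.** *Consider gradient flow on $[0,T]$ from any initialization. Let $\ell(z)\le\ell(\beta(T))$ and $\rho=\|V(0)-z\mathbf 1^\top\|$.*

*(a) **Inverse-square bound.** For a universal constant $C$,*
$$Q(T)\ge\frac12\min\Big\{Q(0),\ \frac1{C\,d\sqrt{\log 2d}\,(1+\rho^2)}\Big\}.$$

*(b) **Least squares.** If $\ell$ is quadratic and $z$ minimizes it, then $Cd\sqrt{\log 2d}$ can be replaced by $50$.*

*(c) **Dimension-free bound.** If $V(0)=0$, then $s_j(T)\ge s_j(0)e^{-p\|z\|^2/2}$ for all $j$.*

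One may take $z$ to be a minimizer, or the current output $\beta(T)$.

The proof is in Appendix A. Near a vertex of the simplex, the logits move by $O(Q\rho)$ per unit length of the output curve. Bounding this length directly would cost an exponential factor in $d$. We show instead that any $N$ consecutive chords have total length $O(\sqrt N)$, up to polynomial factors. A dyadic argument then needs the length only to limit the number of scales.

For the matching examples we use the regression initialization of Varre et al.

**Assumption 3.2.** $V(0)=0$ and $s_0(0)>s_1(0)>\dots>s_{p-1}(0)$.

**Lemma 3.3.** *Under Assumption 3.2, the flow for $\frac12\|\beta-\beta_*\|^2$ satisfies $s_j(\infty)\le(2+o(1))/\|\beta_*\|^2$ for $j\neq0$, as $\|\beta_*\|\to\infty$.*

### 3.2 Exponential polarization in high dimension

Part (b) might suggest that the dimension in part (a) is an artifact of the proof. The next theorem shows that it cannot be removed.

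**Theorem 3.4.** *Fix $p\ge4$, initial scores as in Assumption 3.2, and $\varepsilon>0$. For all large $R$ and for each conclusion below, there are a dimension $d$ and a strongly convex loss on $\mathbb R^d$, with Lipschitz gradient and minimizer of norm at most $R$, whose flow from $V(0)=0$ converges and satisfies that conclusion.*

*(a) **One dominant token.** $1-s_0(\infty)\le e^{-R^2/10}$.*

*(b) **Two dominant tokens.** $s_j(\infty)\le e^{-(1/4-\varepsilon)pR^2}$ for all $j\ge2$.*

Part (b) matches the exponent of Theorem 3.1(c) up to a factor of essentially two, for every $p\geq 4$.

The proof is in Appendix B. At $\beta=z$, the vectors $s_ix_i$ sum to zero, so they are the sides of a closed polygon. We let $\beta$ tour many orthogonal directions in a tiny ball around $z$, each slightly tilted towards the existing values. The projection of the tour onto the span of the values encloses area, and this area deforms the polygon.

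A tour of radius $\eta$ produces a deformation of order $\eta^2$. Convexity forces it to lose only a fraction $O(\eta^2)$ of its radius, so successive tours accumulate unlimited deformation. For $p\ge4$ they reach every polygon allowed by (3). Alternating these deformations with small advances of $z$ makes $c_0$ grow linearly in $\|z\|^2$.

**Corollary 3.5.** *Fix $p\ge4$ and an initialization as in Assumption 3.2. Let $Q_d(R)$ be the infimum of $Q(t)$ over all times and all convex losses on $\mathbb R^d$ with a minimizer of norm at most $R$. As $R\to\infty$,*
$$Q_d(R)=\Theta(R^{-2})\ \text{ for each fixed }d,\qquad \inf_dQ_d(R)=e^{-\Theta(R^2)}.$$

**Limitations.** The example needs a dimension exponential in $R^2$, as Theorem 3.1(a) forces, and we do not bound its condition number. We do not claim that Theorem 3.1(a) is sharp in $d$ or $p$. For $p=2$ there is no such example, because (1) conserves $\cosh(a_0-a_1)-\frac12\|v_0-v_1\|^2$. The case $p=3$ is left open.

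## 4 Implications for attention sparsity

**The logistic rate is optimal.** Consider logistic loss on any linearly separable dataset. For large $t$ there is a $z$ with $\|z\|=O(\log t)$ and $\ell(z)\le1/t$. By (3), $\|X(t)\|^2\le\|X(0)\|^2+2$, so $\|\beta(t)\|=O(\log t)$. Theorem 3.1(a), with reference point $\beta(t)$, gives
$$Q(t)=\Omega(1/\log^2t).$$
This matches the upper bound of Varre et al. (2026, Lemma B.1) for one target direction.

**Slow convergence has limited effect.** Making a regression problem ill-conditioned can slow training without limit. By Theorem 3.1(b), this cannot drive $Q$ to zero unless the norm of the minimizer diverges.

**Sharp sinks require large outputs.** For a fixed model and initialization, no convex loss reaches $Q\le\varepsilon$ before $\|\beta\|=\Omega(\varepsilon^{-1/2})$. In this model, a sharp sink therefore entails a large activation.

## 5 Conclusion

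In fixed dimension, the square loss already polarizes attention as strongly as any convex loss, up to constants. In high dimension, a convex loss can rearrange values and logits arbitrarily close to a target point, and so produce exponentially sparser attention.

## A Proofs of the Lower Bounds

Implied constants in A.1 and A.2 are universal.

### A.1 Two estimates for curves

Fix $K\ge1$ and let $h(N)=\min\{\max(1,\sqrt{N/K}),e^K\}$. This function is nondecreasing and subadditive, and $1\le h(N)\le\sqrt N$. For a $C^1$ curve $f$ on a compact interval, define
$$\operatorname{var}_N(f)=\sup_{t_0\le\dots\le t_N}\sum_{k=1}^N\|f(t_k)-f(t_{k-1})\|,\qquad [f]=\sup_N\frac{\operatorname{var}_N(f)}{h(N)}.$$
The seminorm $[f]$ lies between the oscillation and the length of $f$. It depends continuously on the interval, and satisfies $[f_1f_2]\le\|f_1\|_\infty[f_2]+[f_1]\|f_2\|_\infty$. The following is a variant of the estimate of Young (1936).

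**Lemma A.1.** *For operator-valued $F$, the indefinite integral satisfies $[\int F\,dx]\lesssim(\|F\|_\infty+[F])[x]$, uniformly in $K$.*

*Proof.* Assume $[F]>0$ and let $\delta_n=2[F]h(2^n)2^{-n}$. Form a step function $F_n$ by updating its value whenever $F$ has moved by $\delta_n$. It has at most $2^n$ pieces, and $\|F-F_n\|_\infty\le\delta_n$. Hence
$$\operatorname{var}_N\Big(\int(F_{n+1}-F_n)\,dx\Big)\le2\delta_n\operatorname{var}_{N+3\cdot2^n}(x)\lesssim[F][x]\,h(N)\,h(2^n)^22^{-n}.$$
The function $F_0$ is constant, and
$$\sum_{n\ge0}h(2^n)^22^{-n}\le2+\sum_{n\ge0}\min(1/K,e^{2K}2^{-n})\lesssim1.$$
Summing over $n$ finishes the proof. ∎

**Lemma A.2.** *Let $L_d=20\sqrt d\,(1+8\sqrt d)^d$ and $\lambda_d=1/(4dL_d)$. Let $\gamma$ be a $C^1$ curve in $\mathbb R^d$ on a compact interval, with $\dot\gamma\ne0$. Suppose that for all $t\le t'$,*
$$\langle\gamma(t')-\gamma(t),\dot\gamma(t)\rangle\ge-\lambda_d\|\gamma(t')-\gamma(t)\|\,\|\dot\gamma(t)\|.$$
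*Then every subarc has length less than $L_d$ times its chord.*

*Proof.* Short subarcs satisfy the claim. If it fails, restrict to a shortest parameter interval on which it fails. There the ratio of length to chord equals $L_d$, and on subintervals it is at most $L_d$.

Integrating the hypothesis gives, for $t<t'<t''$,
$$\|\gamma(t'')-\gamma(t')\|\le\|\gamma(t'')-\gamma(t)\|+\tfrac1{4d}\|\gamma(t')-\gamma(t)\|.$$
So the diameter is at most $5/2$ times the chord. By the law of cosines, the unit directions from $\gamma(t)$ to later points have pairwise inner products at least $-1/(4d)$. By Carathéodory's theorem, all their convex combinations have squared norm at least $\frac1{d+1}-\frac1{4d}\ge\frac1{4d}$. Thus some unit vector has inner product at least $1/(2\sqrt d)$ with each of these directions.

Take a $1/(4\sqrt d)$-net of the sphere with at most $(1+8\sqrt d)^d$ points. For each $t$, some net point $n$ satisfies
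$$\langle n,\gamma(t')-\gamma(t)\rangle\ge\|\gamma(t')-\gamma(t)\|/(4\sqrt d)\quad\text{for all }t'>t.$$
On the set of times for which a given $n$ works, $\langle n,\gamma\rangle$ is injective and has derivative at least $\|\dot\gamma\|/(4\sqrt d)$. This set therefore carries length at most $4\sqrt d$ times the diameter. Summing over the net bounds the ratio by $L_d/2$, a contradiction. ∎

### A.2 Proof of Theorem 3.1

We may assume that $r$ never vanishes, since otherwise the flow is constant. On $[0,T]$ we have $g\ge0$. So (3) gives $\|X\|\le\rho$, $\|\beta-z\|\le\rho$ and $\int g\le\rho^2/2$.

**Part (c).** Each $c_i$ is nondecreasing, so each logit falls by at most $\|z\|^2/2$. Since their sum is conserved, each rises by at most $(p-1)\|z\|^2/2$. The claim follows.

**Reduction for (a) and (b).** Let $\epsilon$ be the minimum in the statement, and suppose that $Q(T)<\epsilon/2$. Let $T_0$ be the last time at which $Q=\epsilon$. On $[T_0,T]$ one token, which we label $0$, has $s_0\ge1-\epsilon$. Below, $j$ ranges over the other tokens.

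It suffices to show $\|a(T)-a(T_0)\|_1\le1/5$. Then each $\log s_j$ changes by at most $2/5<\log2$, a contradiction.

**Part (b).** Use coordinates that diagonalize the Hessian. Let $X^k$ be row $k$ of $X$, and put $\rho_k=\|X^k(0)\|$. Then $r_k$ is a nonpositive multiple of $e_k=\langle X^k,s\rangle$. Hence $\|X^k\|\le\rho_k$, and almost everywhere on $[T_0,T]$,
$$\tfrac d{dt}|e_k|\le-\tfrac12|r_k|+\rho_k\|\dot a\|_1.$$
With $I=\int_{T_0}^T\|\dot a\|_1$, this gives $\int_{T_0}^T|r_k|\le2\rho_k(1+I)$. From $\dot a_j=s_j\langle v_j-\beta,r\rangle$ and $\dot a_0=-\sum_j\dot a_j$ we get $\|\dot a\|_1\le4\epsilon\sum_k\rho_k|r_k|$. Thus $I\le8\epsilon\rho^2(1+I)$, and $I<1/5$.

**Part (a).** Take $K=C_0d\log2d$, with $C_0$ a large universal constant, and put $\Lambda=\sqrt{dK}\ge d$. Let $S(t)=\int_{T_0}^tr$, which equals $\sum_ix_i$ up to a constant. Give $a$ and $s'=(s_j)_j$ the $\ell^1$ norm, and give $V'=(v_j)_j$ the norm $\sum_j\|v_j\|$.

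We use a continuity argument. On $[T_0,t]$, assume that
$$[a]\le1,\qquad\epsilon[S]\le\rho. \tag{5}$$
Then $[s']\le4\epsilon$. Since $dv_j=s_j\,dS$, Lemma A.1 gives $[V']\lesssim\rho$, and consequently $\|S\|_\infty\lesssim\rho$. Moreover,
$$D:=\beta-S=\text{const}+\sum_js_j(x_j-x_0)-\sum_jx_j.$$
Since $[x_0]\le[S]+[V']$, we get $[D]\lesssim\rho$.

*Few chords.* Consider times $t_0\le\dots\le t_N$ in the interval, with increments $\Delta_k$. By (4), $g_l=\langle\beta(t_l)-\beta,r\rangle$ is nonnegative up to time $t_l$. Also,
$$\int_{T_0}^{t_l}g_l=\int_{T_0}^{t_l}g+\langle\beta(t_l)-z,S(t_l)\rangle\lesssim\rho^2.$$
Since $\langle\Delta_l\beta,r\rangle=g_l-g_{l-1}$, we obtain $\sum_{k<l}|\langle\Delta_l\beta,\Delta_kS\rangle|\lesssim\rho^2$. The term $k=l$ is also $O(\rho^2)$.

Put $\Sigma=\sum_k\|\Delta_kS\|$ and omit zero increments. Comparing the trace with the Frobenius norm gives
$$\frac{\Sigma^2}d\le\Big\|\sum_k\frac{\Delta_kS\,\Delta_kS^\top}{\|\Delta_kS\|}\Big\|^2\le\sum_{k,l}|\langle\Delta_kS,\Delta_lS\rangle|\lesssim N\rho^2+\Sigma\operatorname{var}_N(D).$$
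Therefore
$$\operatorname{var}_N(S)\lesssim\rho\big(\sqrt{dN}+d\,h(N)\big). \tag{6}$$

*Many chords.* The columns of $VJ$ are the vectors $s_j(v_j-\beta)$ and minus their sum. So $\|VJ\|\lesssim\epsilon\rho$ and $[VJ]\lesssim\rho$. It follows that $I/2\preceq M\preceq2I$ and $[M]\lesssim1$.

Since $\operatorname{var}_N(M)\lesssim\sqrt N$, the interval splits into $O(\lambda_d^{-2})$ pieces on each of which $M$ stays within $\lambda_d/16$ of its starting value $M_0$. On such a piece, (4) and $M_0^{-1}\dot\beta=r+M_0^{-1}(M-M_0)r$ show that Lemma A.2 applies to $M_0^{-1/2}\beta$. For large $C_0$, therefore,
$$\int\|r\|\le O(\lambda_d^{-2}L_d)\,\rho\le e^K\rho.$$
Together with (6), this yields $[S]\lesssim\Lambda\rho$.

*Closing the argument.* We have $da_j=\langle s_jx_j,dS\rangle+s_jg\,dt$. The family $F=(s_jx_j)_j$ satisfies $\|F\|_\infty+[F]\lesssim\epsilon\rho$. Lemma A.1 gives
$$[a]\lesssim\epsilon\Lambda\rho^2,\qquad\text{while}\qquad\epsilon[S]\lesssim\epsilon\Lambda\rho.$$
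For large $C$, these improve (5) to $[a]\le1/5$ and $\epsilon[S]\le\rho/2$. By continuity, they hold on all of $[T_0,T]$. ∎

### A.3 Proof of Lemma 3.3

Run (1) with $r$ equal to a constant unit vector $\mathbf e$. Then $V=\mathbf eu^\top$, $\dot u=s$ and $\dot a=Ju$. As in Varre et al., the identities
$$(u_i-u_j)^{\cdot}=s_i-s_j,\qquad(e^{-a_j}-e^{-a_i})^{\cdot}=\frac{u_i-u_j}{\sum_ke^{a_k}}$$
keep both $u$ and $s$ strictly ordered for $t>0$. With $\bar u=\langle s,u\rangle$,
$$(s_0/s_j)^{\cdot}=(s_0/s_j)\big(s_0(u_0-\bar u)-s_j(u_j-\bar u)\big)\ge s_0(u_0-u_j).$$
So $s_0/s_j$ increases, $u_0-u_j$ grows at least linearly, and $s_0\to1$. Consequently,
$$u_0\sim\bar u\sim t,\qquad u_j=o(t),\qquad a=o(t^2),\qquad s_0/s_j\ge(\tfrac12-o(1))t^2. \tag{7}$$
After a time change, the square-loss flow with $\beta_*=R\mathbf e$ is this curve run until $\bar u=R$. ∎

## B The High-Dimensional Construction

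We now treat $r$ in (1) as a control. A *path* is a solution from the given initialization, with piecewise smooth $r$ on a compact interval. We add coordinates whenever needed, padding with zeros.

Any piecewise smooth continuation of $\beta$ can be followed using $r=M^{-1}\dot\beta$. No blow-up occurs, since $\|\dot V\|^2+\|\dot a\|^2=\langle r,Mr\rangle\le p\|\dot\beta\|^2$.

### B.1 From paths to convex losses

A path is *descending* if, for some $\mu_0>0$,
$$\langle\beta(t')-\beta(t),r(t)\rangle\ge\mu_0(t'-t)\qquad(t\le t').$$
It *aims at* $z$ if, in addition, $\inf_t\langle z-\beta(t),r(t)\rangle>0$. At a break point, both one-sided values of $r$ count.

Let $E$ be the span of $z$ and all controls used so far. It contains the columns of $X$. We call vectors in $E^\perp$ *fresh*. By linearity, a path aiming at $z$ has two properties.

- It also aims at $z+f$ for every fresh $f$.
- It remains descending when prolonged along the segment to $z$, and still aims at $z$ if stopped short of it.

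**Lemma B.1.** *The endpoint $(V,a)$ of a descending path can be approximated arbitrarily well by the limit of gradient flow for a strongly convex loss with Lipschitz gradient. The limiting output is the minimizer.*

*Proof.* We first smooth the path. The definition and compactness give $\langle\dot\beta(t'),M(t)^{-1}\dot\beta(t'')\rangle\ge\mu_0/2$ whenever $t,t',t''$ are close enough. Mollify $\dot\beta$ and follow the resulting curve. By Grönwall's inequality, the states converge uniformly as the mollification vanishes.

The local inequality survives averaging, and gives the descent inequality for nearby times. For separated times, the descent inequality survives because it is linear in $r$. So we may assume that the path is smooth and defined on $[0,1]$.

Let $m(t)=e^{-bt}-e^{-b}$. At $\beta(t)$, prescribe the gradient $-m(t)r(t)$ and the value $\int_t^1m\langle r,\dot\beta\rangle$. The value at $\beta(t')$ exceeds the tangent plane at $\beta(t)$ by
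$$\mathcal G=\int_t^{t'}\Big[(m(t)-m(v))\langle r(v),\dot\beta(v)\rangle+m(t)\langle r(t)-r(v),\dot\beta(v)\rangle\Big]dv.$$
The second term has modulus at most $Ce^{-bt}|v-t|$, with $C$ independent of $b$. The first has the sign of $v-t$ and modulus at least $\mu_0e^{-bt}|1-e^{-b(v-t)}|$.

Put $t_*=\mu_0/(4C)$ and take $b\ge1/t_*$. For $v\le t+t_*$, the first modulus is at least $2Ce^{-bt}|v-t|$. Hence $\mathcal G\ge\frac C2e^{-b}(t'-t)^2$ when $t'\le t+t_*$. For $t'\ge t+t_*$, descent gives $\mathcal G\ge m(t)(\mu_0t_*-O(1/b))$. Fixing a large $b$, we obtain $\mathcal G\gtrsim(t'-t)^2$ for all $t,t'$.

This bound persists after subtracting a small multiple of $\|\beta\|^2$ from the data. The prescribed gradients are Lipschitz in $t$. We can therefore apply Theorem 2.4 of Azagra et al. (2018): if values $f$ and vectors $\zeta$ on a set satisfy
$$f(x')\ge f(x)+\langle\zeta(x),x'-x\rangle+\tfrac1{2L}\|\zeta(x')-\zeta(x)\|^2$$
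for all pairs, then $f$ has a convex extension with $L$-Lipschitz gradient extending $\zeta$.

Add the quadratic back. The gradient flow of this loss is the path under the time change $\dot t=m(t)$. It converges to the endpoint, where the gradient vanishes. ∎

Write $G=X^\top X$. Call a triple $(G,a,\tau)$ with $G\sigma(a)=0$ *attainable* if it is a limit of end values $(X^\top X,a,\|z\|^2)$ of paths aiming at points $z$. Attainable triples form a closed set.

Along such a sequence, $\|\beta-z\|^2=s^\top Gs\to0$. By Lemma B.1, it suffices to find attainable triples with $\tau=R^2-1$ that satisfy the inequalities of Theorem 3.4 strictly.

### B.2 Dynamics of the Gram matrix

Put $\psi=e^a$, $\Psi=\operatorname{diag}(\psi)$ and $\hat s=s/\|s\|$. Introduce an auxiliary orthogonal matrix $\Pi$ by
$$\dot\Pi=(\dot{\hat s}\hat s^\top-\hat s\dot{\hat s}^\top)\Pi,$$
so that $\Pi^\top\hat s$ is constant. With $u=X^\top r/\sum_i\psi_i$, the state $\vartheta=(G,a,\Pi)$ follows a vector field $\mathcal X_u$ that is linear in $u$. Its first two components are
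$$\dot G=\psi u^\top+u\psi^\top,\qquad\dot a=\psi\odot(u-\langle s,u\rangle\mathbf 1).$$

Let $w=\Pi^\top G\hat s$, and write $\dot w=\mathcal L(\vartheta)u$. At a point with $G\succeq0$, $G\psi=0$ and $\Pi=I$, direct calculation gives $\langle\hat s,\mathcal Lu\rangle=2\langle\psi,u\rangle$ and
$$\|\psi\|\,\mathcal Lu=(\|\psi\|^2I+G\Psi^2)u\qquad\text{for }u\perp\psi.$$
Since $G\Psi^2$ has nonnegative spectrum, $\mathcal L$ is invertible and maps $\psi^\perp$ onto itself. Near such points, therefore,
$$\dot\vartheta=\Phi(\vartheta)\dot w, \tag{8}$$
where $\Phi(\vartheta)\xi=\Phi_\xi(\vartheta)=\mathcal X_{\mathcal L^{-1}\xi}$ is smooth.

For $n=(n_1,n_2)\in(\mathbb R^p)^2$, define $Y^n(G,a)$ as follows. Compute the Lie bracket $[\Phi_{\xi_1},\Phi_{\xi_2}]$ for constant $\xi_1,\xi_2$, evaluate it at $\Pi=I$ and $\xi_i=Gn_i$, and keep the $(G,a)$-components. This is a smooth vector field.

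**Lemma B.2.** *Suppose that $G\succeq0$ has kernel $\mathbb R\psi$. Then the vectors $Y^n(G,a)$ span the space $\mathcal D$ of all*
$$\big(\Psi^2\Omega-\Omega\Psi^2+\psi u^\top+u\psi^\top,\ \ \psi\odot u\big), \tag{9}$$
*where $\Omega$ is antisymmetric, $\Omega\psi=0$, and $u\perp\psi$ solves $(\|\psi\|^2I+G\Psi^2)u=\Omega\psi^3$.*

*Proof.* The vectors $u_i=\mathcal L^{-1}Gn_i$ range over $\psi^\perp$. By the Leibniz rule, the bracket equals $[\mathcal X_{u_1},\mathcal X_{u_2}]+\mathcal X_u$ for some $u$, where $u_1,u_2$ are now held constant.

The first term has $G$-component $\Psi^2\Omega-\Omega\Psi^2$, with $\Omega=u_1u_2^\top-u_2u_1^\top$. Its $a$-component vanishes. Indeed, in the coordinates $-e^{-a}$ the fields are $u_i-\langle s,u_i\rangle\mathbf 1$, and $\mathcal X_{u_1}\langle s,u_2\rangle=(\sum_k\psi_k)\,u_2^\top J^2u_1$ is symmetric in $u_1,u_2$.

Finally, $dw(\Phi_\xi)=\xi$ is constant, so $dw$ annihilates the bracket. This says $\|\psi\|\mathcal Lu=\Omega\psi^3$, which determines $u$ as stated. ∎

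### B.3 Producing a bracket while descending

Set
$$P=I-\hat s\hat s^\top,\quad Z=XP,\quad y=X\hat s=\frac{\beta-z}{\|s\|},\quad\tilde r=\|s\|r,\quad B=\frac{PJ^2}{\|s\|^2}.$$
Let $F(G,a)=B(I+GB)^{-1}$. If $G\succeq0$ and $Gs=0$, then $GB=GJ^2/\|s\|^2$ has nonnegative spectrum, so $F$ is smooth nearby. From (1), $\dot y=(I+XBX^\top)\tilde r$. We can thus prescribe $y$ by using the control
$$\tilde r=\dot y-ZFX^\top\dot y,\qquad X^\top\dot y=Z^\top\dot y+\langle y,\dot y\rangle\hat s. \tag{10}$$
Each state also defines an inner product
$$\langle b,b'\rangle_*=\langle b,(I+ZBZ^\top)^{-1}b'\rangle=\langle b,b'\rangle-\langle Z^\top b,F(Z^\top Z,a)Z^\top b'\rangle, \tag{11}$$
and two numbers, $\eta=\|y\|_*$ and $\kappa=\max(\eta^2,\|Z^\top y\|/\eta)$.

**Lemma B.3.** *Let $\mathcal K$ be a compact set of pairs $(G,a)$ with $G\succeq0$ and $G\sigma(a)=0$. There are a neighborhood $\mathcal N$ of $\mathcal K$ and constants $L,\eta_0>0$ with the following property.*

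*Suppose that a path aims at $z$ and ends with $(G,a)\in\mathcal N$, $\eta\le\eta_0$ and $\kappa\le p\eta$. Let $\|n_i\|\le1$ and $\|Zn_i\|\le1$ for $i=1,2$. Then the path has a prolongation that aims at $z$ and whose end values satisfy*
$$(G',a')=(G,a)+\alpha\eta^2Y^n(G,a)+O(\eta\kappa),$$
$$(1-3L\eta^2)\eta\le\eta'\le\eta,\qquad\kappa'=\eta'^2.$$
*Here $\alpha>0$ is universal, and the implied constant depends only on $p$ and $\mathcal K$.*

*Proof.* Restart the clock at zero, with $\Pi(0)=I$. Freeze the inner product (11) at this time, and write $Z_0=Z(0)$. Implied constants depend only on $p$ and $\mathcal K$.

We choose $L$ large, then $\eta_0\le1/L$ small, and finally an integer $N$ large, depending on the earlier path. In particular, $\delta=N^{-1/2}\le\eta^2$.

**Step 1: the curve.** Let $q_0=y(0)/\eta$. Let $b_i$ be the projection of $Z_0n_i$ onto the $*$-orthogonal complement of $q_0$. Then $b_i\in E$ and $\|b_i\|_*\le1$.

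Choose $*$-orthonormal vectors $o_{-1},o_0,\dots,o_N$ as follows. Take $o_{-1},o_0=(q_0\mp f)/\sqrt2$, with $f$ and $o_1$ fresh and orthonormal. Let the $E$-components of $o_2,\dots,o_N$ cycle through
$$\delta b_1,\quad\delta b_2,\quad-\delta b_1,\quad-\delta b_2.$$
The $*$-Gram matrix of these components has trace at most $1$. Fresh components orthogonal to $f$ and $o_1$ can therefore complete it to the identity.

Put $q_k=(o_{k-1}+o_k)/\sqrt2$. Consecutive $q_k$ have $*$-inner product $1/2$, and all other distinct pairs are $*$-orthogonal. Join them by great circles:
$$\gamma(k+\theta)=\frac{\sin((1-\theta)\pi/3)\,q_k+\sin(\theta\pi/3)\,q_{k+1}}{\sin(\pi/3)},\qquad0\le\theta\le1.$$
At $t=k+\theta$, the $*$-inner product of $\dot\gamma(t)$ with $q_{k+1}$ is $\gtrsim1-\theta$. With $q_{k+2}$ it is $\gtrsim1$, and with later vertices it is zero. Hence, for $t\le t'$,
$$\langle\gamma(t'),\dot\gamma(t)\rangle_*\gtrsim(t'-t)\,\mathbb 1_{\{t'-t\le1\}}. \tag{12}$$
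Integrating gives $1-\langle\gamma(t'),\gamma(t)\rangle_*\gtrsim1$ when $t'-t\ge1$.

On $[0,N]$, prescribe
$$y(t)=\eta(t)\gamma(t),\qquad\eta(0)=\eta,\qquad\dot\eta(t)=-\epsilon(t)\eta(t),\qquad\epsilon(t)=L\eta^2(2^{-t}+\delta^2).$$
Define $\omega(t)=\kappa2^{-t}+\delta$. Then
$$\|Z_0^\top q_k\|\lesssim\omega(k),\quad\omega\lesssim\eta,\quad\int_0^N\omega^2\lesssim1,\quad\eta\epsilon\le\omega,\quad\eta^2\omega^2\lesssim\epsilon/L.$$
By (11),
$$|\langle y,\dot y\rangle|\lesssim\eta^2(\epsilon+\omega^2),\qquad|\langle y(t),q_k\rangle|\lesssim\eta\big(\mathbb 1_{\{|t-k|\le2\}}+\omega(t)\omega(k)\big). \tag{13}$$

**Step 2: the tilts remain small.** Let $\Delta_k=\Pi^\top Z^\top q_k-Z_0^\top q_k$. From $\dot Z=-Z\dot{\hat s}\hat s^\top-y\dot{\hat s}^\top$ and the equation for $\Pi$,
$$\dot\Delta_k=-\langle y,q_k\rangle\,\Pi^\top\dot{\hat s}.$$
Work as long as $\|\Delta_k\|\le\omega(k)$ for all $k$, and $\vartheta$ stays in a fixed compact neighborhood on which $F$ and $\Phi$ are smooth. Then $\|X^\top\dot y\|\lesssim\eta\omega$. Since $X^\top\tilde r=(I-GF)X^\top\dot y$, we also have $\|\dot s\|+\|\dot{\hat s}\|\lesssim\eta\omega$. Integrating with (13) gives
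$$\|\Delta_k\|\lesssim\eta^2\omega(k). \tag{14}$$
This improves the first of the two working conditions.

**Step 3: the displacement.** Put
$$\tilde w=w-\eta(t)^2\hat s(0)=\Pi^\top Z^\top y+(\|y\|^2-\eta(t)^2)\hat s(0).$$
By Step 2, (11) and $L\eta\le1$, both $\tilde w-\eta Z_0^\top\gamma$ and its derivative are $O(\eta^2\omega)$. In particular, $\tilde w$ and its derivative are $O(\eta\omega)$. The total variation of $\eta(t)^2$ is $O(\eta^3)$. Integrating (8) by parts gives
$$\vartheta(t)-\vartheta(0)=-\int_0^t\big(D\Phi(\vartheta)\cdot\Phi(\vartheta)\dot{\tilde w}\big)\tilde w+O(\eta\kappa)=O(\eta^2). \tag{15}$$
This improves the second working condition. The path and all these estimates therefore extend to $[0,N]$.

In the integral in (15), replace $\vartheta$ by $\vartheta(0)$, replace $\tilde w$ by $\eta Z_0^\top\gamma$, and discard $[0,3]$. The total cost is $O(\eta^3)$. For $t\ge3$,
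$$Z_0^\top\gamma=\delta(\varphi_1\xi_1+\varphi_2\xi_2),\qquad\xi_i=Z_0^\top b_i=G(0)n_i+O(\kappa).$$
Here $\varphi$ is a fixed $4$-periodic planar curve that goes once counterclockwise around the origin. Let $4\alpha>0$ be the area it encloses. Then $\int\varphi_1\dot\varphi_2$ and $-\int\varphi_2\dot\varphi_1$ both equal $\alpha N+O(1)$, while $\int\varphi_i\dot\varphi_i=O(1)$. Since $\delta^2N=1$,
$$\vartheta(N)-\vartheta(0)=\alpha\eta^2[\Phi_{\xi_1},\Phi_{\xi_2}](\vartheta(0))+O(\eta\kappa).$$
This is the required displacement. As $N\to\infty$, we have $\omega(N)\to0$. Hence the final $Z^\top y$ tends to zero, and $\eta'\to\eta\exp(-L\eta^2(1+1/\log2))$. The claims about $\eta'$ and $\kappa'$ follow.

**Step 4: descent within the new piece.** By (14) and (15), we have $Z^\top q_k=Z_0^\top q_k+O(\eta^2\omega(k))$. Also, $F$ differs by $O(\eta^2)$ from the frozen matrix in (11). Comparing (10) with (11) gives, for $k\ge t-1$,
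$$|\langle q_k,\tilde r(t)\rangle-\langle q_k,\dot y(t)\rangle_*|\lesssim\omega(t)\big(\eta^3\omega(t)+|\langle y,\dot y\rangle|\big)\lesssim\frac{\eta\,\epsilon(t)}L. \tag{16}$$

For $t\le t'$, put $m=\min(1,t'-t)$ and $\varrho=\|s(t')\|/\|s(t)\|=1+O(\eta^2m)$. With $b=\varrho y(t')-y(t)$,
$$\langle\beta(t')-\beta(t),r(t)\rangle=\langle b,\tilde r(t)\rangle.$$
The vector $b$ is a combination of the $q_k$ with $k\ge t-1$, with total coefficient size $O(\eta m)$. By (16), the right side is within $O(\eta^2\epsilon(t)m/L)$ of
$$\langle b,\dot y(t)\rangle_*=\eta(t)\Big[\varrho\eta(t')\langle\gamma(t'),\dot\gamma(t)\rangle_*+\epsilon(t)\big(\eta(t)-\varrho\eta(t')\langle\gamma(t'),\gamma(t)\rangle_*\big)\Big].$$
This quantity is $\gtrsim\eta^2\epsilon(t)m$. For $t'-t\le1$, the first term dominates by (12). For $t'-t\ge1$, the first term is nonnegative and the second suffices. A large $L$ therefore gives descent. Taking $b=-y(t)$ similarly gives $\langle z-\beta(t),r(t)\rangle\gtrsim\eta^2\epsilon(t)$.

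**Step 5: compatibility with the earlier path.** For $t'\ge0$, the $E$-component of $\beta(t')-z$ is
$$\chi(t')(\beta(0)-z)+O(\delta)\,\mathbb 1_{\{t'>1\}},\qquad\chi(t')=\frac{\|s(t')\|\eta(t')}{\|s(0)\|\eta}\langle\gamma(t'),q_0\rangle_*.$$
We have $0\le\chi(t')\le1-\eta^2\min(1,t')$. On $[0,1]$, this follows from $\epsilon\ge L\eta^2/2$ and $\|\dot s\|\lesssim\eta^2$. Afterwards it follows from $\langle\gamma,q_0\rangle_*\le1/2$.

For an earlier time $t\le0$, the control $r(t)$ lies in $E$. Hence $\langle\beta(t')-\beta(t),r(t)\rangle$ equals
$$\chi\langle\beta(0)-\beta(t),r(t)\rangle+(1-\chi)\langle z-\beta(t),r(t)\rangle+O(\delta\|r(t)\|)\,\mathbb 1_{\{t'>1\}}.$$
The earlier path aims at $z$. For large $N$, this expression is therefore at least a positive multiple of $t'-t$. ∎

### B.4 Every polygon is attainable

For $c\in\mathbb R^p$ with $\sum_ic_i<0$, define the compact set
$$\mathcal M(c)=\Big\{(G,a):\ G\succeq0,\ G\psi=0,\ G_{ii}=2(a_i-c_i),\ \textstyle\sum_ia_i=0\Big\}.$$
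Every nonzero $\Gamma\succeq0$ with $\Gamma\mathbf 1=0$ determines a point of $\mathcal M(c)$. Indeed, by monotonicity there are unique $\theta>0$ and $a$ such that
$$2e^{2a_i}(a_i-c_i)=\theta\,\Gamma_{ii},\qquad\textstyle\sum_ia_i=0, \tag{17}$$
and we set $G=\theta\Psi^{-1}\Gamma\Psi^{-1}$. Every point arises in this way, and the dependence on $(c,\Gamma)$ is continuous.

The points of rank $p-1$ thus form a dense connected manifold $\mathcal M^\circ(c)$. Its projection to $a\in\mathbf 1^\perp$ is a submersion, because symmetric matrices with zero row sums have arbitrary diagonals when $p\ge3$. By (9), the fields $Y^n$ are tangent to it. Call a point of $\mathcal M^\circ(c)$ *regular* if its logits are distinct.

**Lemma B.4.** *Let $p\ge4$. If one regular point of $\mathcal M(c)$ is attainable with a given $\tau$, then every point of $\mathcal M(c)$ is.*

*Proof.* **Attainability is preserved by the flow of $Y^n$.** Rescale $n$ to be small, and take $\mathcal K=\mathcal M(c)$. Given a small $h>0$, choose a path that approximates the attainable triple much more closely than $h^2$. Replace its target by $z+hf$, with $f$ a fresh unit vector. Then $\eta\sim h/\|s\|$ and $X^\top y=h^2\mathbf 1/\|s\|+o(h^2)$. So Lemma B.3 applies, and it can be iterated.

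The successive radii satisfy $\eta_{k+1}^{-2}\le\eta_k^{-2}+O(L)$, so their squares have divergent sum. The iterates form an Euler scheme for $Y^n$ with steps $\alpha\eta_k^2$. Its errors are $O(h^2)$ in the first step and $O(\eta_k^3)$ afterwards. As $h\to0$, the scheme converges to the flow on every compact time interval of its existence. Replacing $n_1$ by $-n_1$ gives the backward flow.

**Brackets span the tangent space at a regular point.** Put $\lambda=\psi^2$, with mean $\bar\lambda$. Whenever $\lambda$ is nonconstant, $\Omega\psi^3$ in Lemma B.2 ranges over $\{\psi,\psi^3\}^\perp$. The $a$-components of $\mathcal D$ therefore form the hyperplane
$$H=\{\nu\perp\mathbf 1:\ \langle\psi^3,(\|\psi\|^2I+G\Psi^2)\Psi^{-1}\nu\rangle=0\}$$
of $\mathbf 1^\perp$. At $\nu=\lambda-\bar\lambda\mathbf 1$, the defining functional equals $\|\psi\|^2\|\nu\|^2+\langle\psi^3,G\psi^3\rangle>0$. Thus
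$$H+\operatorname{span}(\mathbf 1,\lambda)=\mathbb R^p. \tag{18}$$

At a regular point, every tangent vector has the form (9) for a unique antisymmetric $\Omega$, with $u=\Psi^{-1}da$. The matrix $\Theta=\Psi\Omega\Psi$ has entries given by the one-forms
$$\Theta_{ij}=\frac{dG_{ij}-e^{a_i-a_j}da_j-e^{a_j-a_i}da_i}{2\sinh(a_i-a_j)}.$$
The relation $d(G\psi)=0$ shows that $\lambda^\top\Theta\mathbf 1=0$, and that the vector belongs to $\mathcal D$ exactly when $\Theta\mathbf 1=0$. So the covectors annihilating $\mathcal D$ are the forms $\mu^\top\Theta\mathbf 1$, and they vanish at the point if $\mu\in\operatorname{span}(\mathbf 1,\lambda)$.

Suppose that such a form, with $\mu$ constant, also annihilates all brackets at the point. Then its exterior derivative vanishes on $\mathcal D\times\mathcal D$. As one argument, take a vector with $\Theta\mathbf 1=\Theta\lambda=0$; it has $da=0$ by Lemma B.2. As the other, take a vector with $da=\nu\in H$. We obtain
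$$\sum_{i<j}(\mu_i-\mu_j)(\nu_i-\nu_j)\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Theta_{ij}=0.$$
This identity holds automatically for $\nu=\mathbf 1$ and $\nu=\lambda$. By (18), it holds for all $\nu$.

Take $\nu$ to be the $i$th coordinate vector. Row $i$ of $\Theta$ can be any $v\perp\mathbf 1,\lambda$ with $v_i=0$: use $\Theta=v'v^\top-vv'^\top$, where $v'\perp\mathbf 1,\lambda$ and $v'_i=1$. It follows that
$$(\mu_j-\mu_i)\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}$$
is an affine function of $\lambda_j$ on $j\ne i$. Therefore $\mu\in\operatorname{span}(\mathbf 1,\lambda,(\lambda+\lambda_i)^{-1})$ for every $i$.

The four vectors $\mathbf 1,\lambda,(\lambda+\lambda_0)^{-1},(\lambda+\lambda_1)^{-1}$ are independent, since a nonzero polynomial of degree at most three cannot have $p\ge4$ roots. Hence $\mu\in\operatorname{span}(\mathbf 1,\lambda)$, and the covector is zero.

**Connectedness.** The Chow–Rashevskii theorem states that if vector fields and their brackets span the tangent space at a point, then the orbit of that point under their flows is open. So regular points have open orbits.

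Consider a point of $\mathcal M^\circ(c)$ with exactly one tie $a_i=a_j$. The hyperplane $\{\nu\perp\mathbf 1:\nu_i=\nu_j\}$ contains $\lambda-\bar\lambda\mathbf 1$, while $H$ does not. Some field therefore breaks the tie, and this orbit is open too.

The remaining points lie in finitely many closed submanifolds of codimension two. Their complement is connected and dense, so it lies in one orbit. Since attainability is closed, the lemma follows. ∎

Call $(c,\tau)$ *full* if all of $\mathcal M(c)$ is attainable with this $\tau$. By (17), fullness is a closed condition on $\{\sum_ic_i<0\}$.

### B.5 Proof of Theorem 3.4

We may assume that $\varepsilon$ is small, and in particular that $\varepsilon<1/(100p)$.

**Step 1: a first full pair.** Run the constant control $\mathbf e$ of Section A.3 for a long time $T$. Consider all controls, in any dimension, that are uniformly close to $\mathbf e$ and end at a time close to $T$. With small enough strict tolerances, their paths have distinct scores and satisfy $\langle\dot\beta(t'),r(t)\rangle\ge1/(2p)$ for all $t,t'$. Each of them aims at points arbitrarily close to its endpoint. We claim that one of them ends with $\operatorname{rank}V=p$.

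Choose one that maximizes the dimension of $\mathcal R=\operatorname{span}_t s(t)$. Add to its control the vector $\iota s(t)$ in $p$ new coordinates, with $\iota$ small. The new block of the final $V$ is $\iota(\int ss^\top+o(1))$, which has rank at least $\dim\mathcal R$. The rows of $V$ always lie in the span of the past scores. By maximality, the row space of $V$ now equals the new span, which we again call $\mathcal R$.

Prolong the path briefly with any constant control $r$ near $\mathbf e$. Maximality forces $\dot s=J^2V^\top r\in\mathcal R$, so $J^2\mathcal R\subset\mathcal R$ at the endpoint. Since $J\succeq0$ is a polynomial in $J^2$, also $J\mathcal R\subset\mathcal R$. As $s\in\mathcal R$, this gives $\operatorname{diag}(s)\mathcal R\subset\mathcal R$. The vectors $s,s^2,\dots,s^p$ are independent by Vandermonde's determinant. Hence $\mathcal R=\mathbb R^p$.

With $z=\beta$, the matrix $X=V(I-s\mathbf 1^\top)$ has rank $p-1$, so we have an attainable regular point. By (7) and Lemma B.4, there are full pairs $(c,\tau_0)$ with $\tau_0$ arbitrarily large and
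$$\|c-\tau_0(0,-\tfrac12,\dots,-\tfrac12)\|_\infty\le\varepsilon\tau_0.$$

**Step 2: advancing the target.** Take a regular attainable triple and paths approximating it. Replace each target by $z+hf$, with $f$ a fresh unit vector. This lowers every $c_i$ by $h^2/2$. Now follow the segment almost to the new target.

At the start of the segment $Mf=\|s\|^2f$, and along it the state changes by $O(h)$. Thus $\int g=h^2/(2\|s\|^2)+O(h^3)$, up to an error that vanishes along the approximating sequence. By (3), a subsequence gives an attainable triple with
$$\tau'=\tau+h^2,\qquad c'=c+\frac{h^2}2\Big(\frac s{\|s\|^2}-\mathbf 1\Big)+O(h^3). \tag{19}$$
For small $h$ it is regular, so $(c',\tau')$ is full.

**Step 3: repeating with favorable scores.** At $s=(\frac23,\frac13,0,\dots,0)$, the velocity in (19) is $\mathbf v=(\frac1{10},-\frac15,-\frac12,\dots,-\frac12)$. Consider the pairs with $\tau\ge\tau_0$ and
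$$\|c-\tau_0(0,-\tfrac12,\dots,-\tfrac12)-(\tau-\tau_0)\mathbf v\|_\infty\le\varepsilon\tau. \tag{20}$$
We show that for all of them, $\mathcal M(c)$ contains scores near $(\frac23,\frac13,0,\dots,0)$.

Put $D=(c_0-c_1)/3\ge\tau/11$ and $a_0=c_0+D\in[\tau/7,\tau/4]$. Write $l_i=e^{2a_i}(a_i-c_i)$, and choose $a_1$ so that $l_1=l_0$. Since $a_0-c_1=4D$, we have $a_1=a_0-\log2+o(1)$ as $\tau_0\to\infty$.

Because $a_0+a_1+\sum_{j\ge2}c_j<0$, we can choose the other logits with equal $l_j>0$ and total sum zero. One of them is negative, so their common value $l_j$ is at most $\tau$. As $c_j\le-\tau/3$, all of them are at most $1$.

These logits arise from (17). Take $\Gamma$ block diagonal on $\{0,1\}$ and $\{2,\dots,p-1\}$, with each block a multiple of the centering projection. For large $\tau_0$, the velocity in (19) at this point, and at nearby regular points, is within $\varepsilon/2$ of $\mathbf v$.

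Fix such a $\tau_0$, and let $R$ be large. The full pairs that satisfy (20) and $\tau\le R^2-1$ form a nonempty compact set. By (19), a pair with $\tau<R^2-1$ can be advanced within this set. So the set contains a pair with $\tau=R^2-1$. For this pair, $c_0\ge(\frac1{10}-2\varepsilon)R^2$.

**Step 4: the final polygon.** For part (a), take $\Gamma=I-\mathbf 1\mathbf 1^\top/p$ in (17), so that all $l_i$ equal some $l$. Since $a_0\ge c_0$, some $j\ge1$ has $a_j\le-c_0/(p-1)$. Hence $l\le R^2e^{-2c_0/(p-1)}$. For every $j\ge1$,
$$a_j\le\max\big(c_j+1,\tfrac12\log l\big)\le\log R-\frac{c_0}{p-1}.$$
For large $R$, it follows that
$$1-s_0\le pR\,e^{-pc_0/(p-1)}<e^{-R^2/10}.$$

For part (b), take $\Gamma=vv^\top$ with $v=(1,-1,0,\dots,0)$. Then $a_j=c_j\le-(\frac12-\varepsilon)\tau$ for $j\ge2$. Hence $\max(a_0,a_1)\ge\frac{p-2}2(\frac12-\varepsilon)\tau$, and for large $R$,
$$s_j\le e^{-\frac p2(\frac12-\varepsilon)(R^2-1)}<e^{-(1/4-\varepsilon)pR^2}\qquad(j\ge2).$$

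Both triples are attainable, so Lemma B.1 supplies the required losses. ∎
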